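# WHICH ORDERS ARISE IN EKELAND'S PRINCIPLE WITH SET RELATIONS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ekeland's principle with set relations provides minimal points for an order which a set-valued map induces on a metric space. We ask which orders occur. The values lie in $\mathbb R^m$, $m\ge2$, ordered by a closed convex pointed cone with the perturbation direction in its interior. On a compact space, closed convex planar values yield every closed suborder of the order of a continuous scalar function.

Bounded values are far more restrictive. The order of a closed convex pointed solid cone on a Euclidean ball in $\mathbb R^n$, $n\ge3$, is obtained from them for some $m$ if and only if the cone is uniformly convex of power type. For the $\ell_q$-cone in $\mathbb R^3$, $3\le q<\infty$, the exact condition is $m>q/2$, and it is $m>q-1$ if the values are also convex. All cones of power type 2 in $\mathbb R^n$ are obtained if and only if $m>n/2$, and with bounded convex values if and only if $m\ge n-1$.

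*2020 Mathematics Subject Classification.* 58E30, 49J53, 06A06, 52A20.

*Key words and phrases.* set relations, Ekeland's principle, representation of orders, uniformly convex cone, box dimension.

## 1. Introduction

Behind Ekeland's variational principle [6] stands the order $f(x)+d(x,y)\le f(y)$ on a metric space $(X,d)$, compare [2]. Hamel and Löhne [8] replaced the function $f$ by a set-valued map $F$ and compared its values by the set relations of [10]. For a metric space, their Theorem 6.1 provides minimal points of the order

$$x\preceq_F y\quad:\Longleftrightarrow\quad F(y)\subseteq F(x)+d(x,y)k^0+K,\tag{1}$$

where $K$ is a convex cone and $k^0\in K$. More abstract principles, such as those in [4], [16], [9], start from an order and need no map at all.

In this paper, we consider the inverse problem. Given the metric and an order, is there a map $F$ which induces this order by (1), and how large must the dimension of the image space be? The answer measures what is gained by passing from vectors to sets.

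Two related representation problems have well-known positive solutions. If the metric is ignored, closed orders on compact spaces are described by their continuous increasing functions, see [14] and, for extensions, [7]. If the norm may be changed, every closed convex cone with a closed bounded base is a Bishop–Phelps cone [15], so its order comes from a single linear function. We know of no earlier treatment of (1) with a prescribed metric. It turns out that curvature and dimension then become obstructions.

We work in $\mathbb R^m$, $m\ge 2$, with a closed convex pointed cone $K$ and $k^0\in\operatorname{int}K$.

First, we describe the orders on a compact metric space which come from continuous maps with closed convex values and with compact values (Theorems 5.1 and 5.2).

Secondly, we solve the problem for the order of a closed convex pointed solid cone $P\subseteq\mathbb R^n$, $n\ge3$, on the Euclidean unit ball. It comes from a map with bounded values, for some $m$, exactly if $P$ is uniformly convex of power type (Theorem 6.1). In particular, the componentwise order in $\mathbb R^3$ never does.

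Finally, we determine the admissible dimensions in two cases (Theorems 6.3–6.5). Each entry below is necessary and sufficient.

| Values of $F$ | All cones of power type 2 in $\mathbb R^n$ | The $\ell_q$-cone in $\mathbb R^3$, $3\le q<\infty$ |
|---|---|---|
| singletons ($K$, $k^0$ may be chosen) | $m\ge n$ | no $m$ |
| compact convex | $m\ge n-1$ | $m>q-1$ |
| compact | $m>n/2$ | $m>q/2$ |
| closed convex | every $m\ge2$ | every $m\ge2$ |

The last three rows hold for every choice of $K$ and $k^0$ as above. The lower bounds need no continuity or measurability of $F$. Thus, with compact values, each additional dimension produces new orders on one fixed three-dimensional ball, and convexity of the values costs about a factor of two.

Section 2 fixes the orders under consideration. Section 3 connects set-valued maps with families of scalar functions, and Section 4 collects three tools. The representation theorems are proved in Section 5. In Section 6 we derive the results on cones stated above.

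## 2. Ekeland Orders and Cone Orders

Throughout, $Y=\mathbb R^m$ with $m\ge2$, $K\subseteq Y$ is a closed convex pointed cone, and $k^0\in\operatorname{int}K$. We put $N:=m-1$ and denote Euclidean norms by $|\cdot|$. As a complement of $k^0$ we take the kernel of a linear functional which is positive on $K\setminus\{0\}$. After rescaling this complement we have

$$Y=\mathbb R^N\times\mathbb R,\qquad k^0=(0,1),\qquad K=\{(\theta,t):t\ge p(\theta)\},$$

where $p$ is sublinear and $|\theta|\le p(\theta)\le L|\theta|$ for some $L\ge1$.

All set-valued maps have nonempty values. Continuity of a compact-valued map refers to the Hausdorff metric. We write $a\lesssim b$ if $a\le Cb$ with a constant which may depend on the fixed data, but not on the running points, indices or scales.

The two set relations used in [8] are

$$V_1\preccurlyeq V_2\iff V_2\subseteq V_1+K,\qquad V_1\curlyeqprec V_2\iff V_1\subseteq V_2-K.$$

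**Definition 2.1.** Let $(X,d)$ be a metric space. The *Ekeland order* of $F:X\to2^Y$ is the relation (1), that is, $x\preceq_Fy$ iff $F(x)+d(x,y)k^0\preccurlyeq F(y)$.

**Definition 2.2.** Let $\preceq$ be a reflexive and transitive relation on $X$. A function $g:X\to\mathbb R$ is *steep* if $x\preceq y$ implies $g(x)+d(x,y)\le g(y)$. A nonempty family $G$ of functions *generates* $\preceq$ if

$$x\preceq y\iff\forall g\in G:\ g(x)+d(x,y)\le g(y).$$

The word "steep" is borrowed from causality theory, where such functions are also used to represent orders, see [11]. Steepness is preserved by adding constants and by real-valued pointwise limits, suprema and infima.

We turn to cone orders. Always, $n\ge3$ and $P\subseteq\mathbb R^n$ is a closed convex pointed cone with nonempty interior. Its dual cone is $P^+$, and $x\le_Py$ means $y-x\in P$. Whenever $P$ is involved, $X$ is the closed unit ball of $\mathbb R^n$ with the Euclidean metric. We say that $F$ *realizes* $P$ if $\preceq_F$ and $\le_P$ coincide on $X$.

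**Remark 2.3.** Put $\tilde F(x):=-F(-x)$. Then $F(x)+|x-y|k^0\curlyeqprec F(y)$ holds iff $-y\preceq_{\tilde F}-x$. Hence all our criteria for realizing a cone remain valid with $\curlyeqprec$ in place of $\preccurlyeq$.

Fix a unit vector $e\in\operatorname{int}P$, and let $\Sigma$ be the set of unit vectors in $\partial P$. A *normal* at $v\in\Sigma$ is a unit vector $\nu\in P^+$ with $\langle\nu,v\rangle=0$. The steep linear functions form the nonempty closed convex set

$$\Xi:=\{\xi\in\mathbb R^n:\ \forall u\in P:\ \langle\xi,u\rangle\ge|u|\}.$$

We fix $\xi^0\in\Xi$. Every element of $P$ is a sum of two elements of $\partial P$, so $\xi\in\Xi$ iff $\langle\xi,u\rangle\ge1$ for all $u\in\Sigma$. For $v\in\Sigma$ and $\varepsilon\ge0$ we define the *cap*

$$\Xi(v,\varepsilon):=\{\xi\in\Xi:\ \langle\xi,v\rangle\le1+\varepsilon\}.$$

**Definition 2.4.** Let $2\le q<\infty$. The cone $P$ is (uniformly convex) *of power type* $q$ if, for all unit vectors $u,u'\in P$,

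$$\operatorname{dist}\big(\tfrac12(u+u'),\partial P\big)\gtrsim|u-u'|^q.$$

In this case every normal $\nu$ at $v\in\Sigma$ satisfies

$$\langle\nu,u\rangle=2\big\langle\nu,\tfrac12(u+v)\big\rangle\gtrsim|u-v|^q\qquad(u\in\Sigma).\tag{2}$$

**Lemma 2.5.** *Let $\alpha\ge0$. Suppose that every cap $\Xi(v,\varepsilon)$ with $v\in\Sigma$ and $0<\varepsilon\le1$ contains some $\xi$ with $|\xi|\le C\varepsilon^{-\alpha}$. Then $P$ is of power type $2\alpha+2$.*

*Proof.* Let $u\ne u'$ be unit vectors in $P$. Put $z:=\frac12(u+u')$ and $\varepsilon:=|u-u'|^2/16$, so that $|z|\le1-2\varepsilon$. A point of $\partial P$ nearest to $z$ has the form $\ell v$ with $v\in\Sigma$ and $0\le\ell\le|z|$. With $\xi\in\Xi(v,\varepsilon)$ as in the assumption,

$$1\le\langle\xi,z\rangle\le(1+\varepsilon)(1-2\varepsilon)+C\varepsilon^{-\alpha}\operatorname{dist}(z,\partial P).$$

Hence $\operatorname{dist}(z,\partial P)\ge\varepsilon^{\alpha+1}/C$. $\square$

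**Example 2.6.** For $a\in\mathbb R^{n-1}$ let $\sigma(a):=\big(|a|^2-\frac12\max\{a_1,0\}^2\big)^{1/2}$, and put

$$\hat P:=\{(t,a)\in\mathbb R\times\mathbb R^{n-1}:\ t\ge\sigma(a)\}.$$

One half of this cone is circular, the other is elliptic. We show that it is of power type 2.

The function $\sigma^2-\frac12|\cdot|^2$ is convex. Hence $\sigma$ is sublinear, and $\sigma(a),\sigma(b)\le1$ implies $1-\sigma(\frac{a+b}2)\ge|a-b|^2/16$. Two unit vectors of $\hat P$ can be written as $u=s(1,a)$ and $u'=t(1,b)$ with $3^{-1/2}\le s\le t$. Then $\frac12(u+u')\in s(1,\frac{a+b}2)+\hat P$. The distance of this point from $\partial\hat P$ is therefore $\gtrsim|a-b|^2\gtrsim|u-u'|^2$.

## 3. Scalarization and Generating Families

To a map $F:X\to2^Y$ we assign the function

$$g_F(x,\theta):=\inf\{t:(\theta,t)\in F(x)+K\}=\inf\{t'+p(\theta-\theta'):(\theta',t')\in F(x)\}.$$

This is the functional $z^l$ of [8, Theorem 3.1] with the reference set $\{(\theta,0)\}$, evaluated at $F(x)$.

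**Lemma 3.1.** *Let $g_F$ be finite, as is the case if $F$ has bounded values. Then:*

(i) *$g_F(x,\cdot)$ is $L$-Lipschitz, and it is convex if $F(x)$ is convex;*

(ii) *$g_F(\cdot,\theta)$ is steep for $\preceq_F$;*

(iii) *if $x\not\preceq_Fy$, there is $(\theta,t)\in F(y)$ with $g_F(y,\theta)\le g_F(x,\theta)+d(x,y)$. The inequality is strict if $F(x)+K$ is closed.*

*Proof.* Assertion (i) follows from the second formula for $g_F$, and (ii) from the first. For (iii), take $(\theta,t)\in F(y)$ with $(\theta,t-d(x,y))\notin F(x)+K$. Then $g_F(y,\theta)\le t\le g_F(x,\theta)+d(x,y)$. The last inequality is strict if $F(x)+K$ is closed. $\square$

The next result leads back from functions to sets. The space $C(X)$ carries the supremum norm.

**Proposition 3.2.** *Let $X$ and $\Theta\subseteq\mathbb R^N$ be compact. Let $\theta\mapsto g_\theta$ be a continuous map from $\Theta$ to $C(X)$ whose image generates $\preceq$.*

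(i) *If this map is Lipschitz, then $\preceq$ is the Ekeland order of a continuous map with compact values.*

(ii) *Suppose there are $b\in C(\Theta)$ and $\Lambda>0$ such that for all $x\in X$ and $\theta_0\in\Theta$ some $\zeta\in\mathbb R^N$ with $|\zeta|\le\Lambda$ satisfies*

$$\forall\theta\in\Theta:\quad g_\theta(x)+b(\theta)\ge g_{\theta_0}(x)+b(\theta_0)+\langle\zeta,\theta-\theta_0\rangle.\tag{3}$$

*Then $\preceq$ is the Ekeland order of a continuous map with compact convex values.*

*Proof.* In case (i) let $\Lambda>0$ be a Lipschitz constant. Define, respectively,

$$F(x):=\{(\Lambda\theta,g_\theta(x)):\theta\in\Theta\},\qquad F(x):=\operatorname{co}\{(\Lambda\theta,g_\theta(x)+b(\theta)):\theta\in\Theta\}.$$

The values are compact, and $F$ is continuous because the $g_\theta$ are equicontinuous. Clearly, $x\preceq y$ implies $x\preceq_Fy$. Now let $x\preceq_Fy$ and $\theta_0\in\Theta$. We must show that $g_{\theta_0}(x)+d(x,y)\le g_{\theta_0}(y)$.

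In case (i) there is $\theta\in\Theta$ with

$$g_{\theta_0}(y)-g_\theta(x)-d(x,y)\ge p(\Lambda\theta_0-\Lambda\theta)\ge\Lambda|\theta_0-\theta|\ge g_{\theta_0}(x)-g_\theta(x),$$

which gives the claim.

In case (ii) the functional $(\theta,t)\mapsto t-\langle\zeta,\theta\rangle/\Lambda$ is nonnegative on $K$. By (3) it attains its minimum over $F(x)$ at the point belonging to $\theta_0$. Applying it to the inclusion $(\Lambda\theta_0,g_{\theta_0}(y)+b(\theta_0))\in F(x)+d(x,y)k^0+K$ gives the claim. $\square$

For a cone order, it suffices to look at boundary directions. Put $\ell_0:=2+2/\operatorname{dist}(e,\partial P)$.

**Lemma 3.3.** *Let $G$ consist of functions on $\mathbb R^n$ which are steep for $\le_P$. Suppose that for all $x\in X$, $v\in\Sigma$ and $\ell\in[0,\ell_0]$ some $g\in G$ satisfies $g(x+\ell v)=g(x)+\ell$. Then $G$ generates $\le_P$ on $X$.*

*Proof.* Let $x,y\in X$ with $y-x\notin P$, and let $t>0$ be minimal with $y-x+te\in P$. Then $y-x+te=\ell v$ with $v\in\Sigma$ and $0\le\ell\le\ell_0$. Since $y-x$ is not a nonnegative multiple of $e$, we have $\ell<|y-x|+t$. For the corresponding $g$,

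$$g(y)\le g(y+te)-t=g(x)+\ell-t<g(x)+|y-x|.\qquad\square$$

## 4. Basic Tools

### 4.1. Monotone Functions.

We use two classical results.

**Theorem 4.1.** *Let $\preceq$ be a partial order with closed graph on a compact Hausdorff space. If $x\not\preceq y$, there is a continuous increasing real function $u$ with $u(x)>u(y)$.*

*Proof.* See [14, Chapter I]. $\square$

**Theorem 4.2.** *Let a real function on an open subset of a Euclidean space be increasing with respect to a convex cone with nonempty interior. Then it is locally bounded, measurable and almost everywhere Fréchet differentiable.*

*Proof.* See [3] for the componentwise order on the whole space. In general, choose a basis inside the cone. On a small coordinate box the function lies between its values at two corners. Composing it with the componentwise projection onto the box reduces the assertion to the cited case. $\square$

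### 4.2. Box Dimension.

Let $n_G(\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ needed to cover $G\subseteq C(X)$. The *upper box dimension* of $G$ is

$$\dim G:=\limsup_{\varepsilon\to0}\frac{\log n_G(\varepsilon)}{\log(1/\varepsilon)}.$$

Parametrizations of the following kind are known, see [1]. We include a short proof.

**Lemma 4.3.** *Let $X$ be compact, $\emptyset\ne G\subseteq C(X)$, $\beta\in\{1,2\}$ and $\beta\dim G<N$. Then there are a compact set $\Theta\subseteq\mathbb R^N$ and a map $\theta\mapsto g_\theta$ from $\Theta$ onto $\operatorname{cl}G$ with $\|g_\theta-g_{\theta'}\|\lesssim|\theta-\theta'|^\beta$.*

*Proof.* Choose $s$ with $\dim G<s<N/\beta$. There are finite $2^{-j}$-nets $G_j\subseteq G$, $j\ge0$, with $\sum_j2^{-js}\#G_j<\infty$. Give each element of $G_{j+1}$ a parent in $G_j$ at distance at most $2^{-j}$. By König's lemma, we can assign to each $g\in G$ a branch $(g_j)$ with $\|g-g_j\|\le2^{1-j}$.

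Order every $G_j$ linearly. Let $n_j(g)\le\#G_j$ be the lexicographic rank of $(g_0,\dots,g_j)$ among the branches of this length, and put $\tau(g):=\sum_jn_j(g)2^{-js}$. Suppose the branches of $g$ and $g'$ first differ at level $j$. The differences $n_i(g)-n_i(g')$ vanish for $i<j$, and they are nonzero and of one sign for $i\ge j$. Therefore

$$|\tau(g)-\tau(g')|\ge2^{-js}\gtrsim\|g-g'\|^s.$$

Rescale $\tau$ to take values in $[0,1)$. Expand $\tau(g)$ in base $2^N$ and identify its digits with vectors $d_j\in\{0,1\}^N$. Put $\theta(g):=\sum_j\varrho^jd_j$, where $\varrho:=2^{-N/(\beta s)}<\frac12$. If the digits for $g$ and $g'$ first differ at place $j$, then $|\theta(g)-\theta(g')|\gtrsim\varrho^j$, whereas $\|g-g'\|\lesssim2^{-Nj/s}=\varrho^{\beta j}$. So the map $\theta(g)\mapsto g$ satisfies the required estimate. Extend it by continuity to $\Theta:=\operatorname{cl}\theta(G)$. $\square$

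## 5. Representation Theorems with Set Relations

### 5.1. Orders on Compact Spaces.

With unbounded values, the dimension plays no role.

**Theorem 5.1.** *Let $X$ be a compact metric space and $\preceq$ a reflexive and transitive relation on $X$. For every $m\ge2$, the following are equivalent:*

(i) *$\preceq$ has closed graph and admits a continuous steep function;*

(ii) *$\preceq$ is the Ekeland order of a map with closed convex values $F(x)=F(x)+K$ for which $g_F$ is finite and continuous.*

*Proof.* If (ii) holds, the functions $g_F(\cdot,\theta)$ generate $\preceq$ by Lemma 3.1. This gives (i).

Assume (i), and let $\phi$ be continuous and steep. Then $\preceq$ is antisymmetric. If $x\not\preceq y$, take $u$ from Theorem 4.1. The steep function $g=\phi+Mu$ satisfies $g(y)<g(x)$ for large $M$. Since $C(X)$ is separable, some sequence $g_1,g_2,\dots$ of continuous functions generates $\preceq$.

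For $s\in\mathbb R$ put $f_i(x,s):=g_i(x)+(1-1/i)s-b_i$. Starting with $b_1=s_1=0$, we choose $b_i$ and $s_i$ inductively. Take $b_i$ so large that $f_i\le f_1$ on $X\times(-\infty,s_{i-1}]$. Then take $s_i\ge s_{i-1}+1$ so large that $f_i(\cdot,s_i)\ge f_j(\cdot,s_i)$ for all $j<i$.

Let $g(x,\theta):=\max_if_i(x,\theta_1)$, where $\theta_1$ is the first coordinate of $\theta$. The maximum is locally finite. Hence $g$ is continuous, and it is convex and 1-Lipschitz in $\theta$. Let $F(x)$ be the epigraph of $g(x,\cdot)$. Then $F(x)+K=F(x)$ and $g_F=g$. Every $g(\cdot,\theta)$ is steep, and for $\theta_1=s_i$ it differs from $g_i$ by a constant. Thus $\preceq_F$ equals $\preceq$. $\square$

The map just constructed has a weak lower bound in the sense of [8], namely $\{(0,\min g_1-1)\}$. Taking $\phi=\langle\xi^0,\cdot\rangle$, we see that every cone $P$ is realized with closed convex values in the plane.

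**Theorem 5.2.** *Let $X$ be a compact metric space.*

(i) *The Ekeland order of a continuous compact-valued map $F:X\to2^Y$ is generated by some $G\subseteq C(X)$ with $\dim G\le m-1$.*

(ii) *Let $\preceq$ be generated by $G\subseteq C(X)$. If $\dim G<m-1$, then $\preceq$ is the Ekeland order of a continuous compact-valued map $F:X\to 2^Y$. If $2\dim G<m-1$, the values can also be chosen convex.*

*Proof.* (i) All values lie in one bounded set. By Lemma 3.1, the continuous functions $g_F(\cdot,\theta)$ with $\theta$ in a sufficiently large ball generate $\preceq_F$. They form a Lipschitz image of this ball.

(ii) Combine Lemma 4.3 with Proposition 3.2. In the convex case we have $\|g_\theta-g_{\theta_0}\|\le M|\theta-\theta_0|^2$ for some $M$, so (3) holds with $b(\theta)=M|\theta|^2$ and $\zeta=2M\theta_0$. $\square$

For a concrete order, the difficulty is to find out how small a generating family can be. The next two theorems attack this from both sides.

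### 5.2. Cone Orders I: A Necessary Condition.

A realization of $P$ forces every cap of $\Xi$ to carry a definite amount of mass.

**Theorem 5.3.** *Let $P$ be realized by a map $F:X\to2^Y$ with bounded values. Then there is a finite Borel measure $\mu$ on $\Xi$ with $\int|\xi|\,d\mu<\infty$ such that*

(i) *$\mu(\Xi(v,\varepsilon))\gtrsim\varepsilon^N$ for $v\in\Sigma$ and $0<\varepsilon\le1$;*

(ii) *$\varepsilon^{-N}\mu(\Xi(v,\varepsilon))\to\infty$ as $\varepsilon\to0$, for each $v\in\Sigma$.*

*If the values are also convex, $\mu$ can be chosen such that*

(i′) *$\mu(\Xi(v,\varepsilon))\gtrsim\varepsilon^{N/2}$ for $v\in\Sigma$ and $0<\varepsilon\le1$.*

*Proof.* *Step 1: the measure.* Put $g:=g_F$. By Lemma 3.1, $g$ is increasing with respect to the convex cone

$$\{(u,\tau)\in P\times\mathbb R^N:\ L|\tau|\le\langle e,u\rangle\},$$

which has $(e,0)$ as an interior point. By Theorem 4.2 there is a Borel null set $Z\subseteq\operatorname{int}X\times\mathbb R^N$ outside which $g$ is differentiable and $\xi:=\nabla_xg$ is a Borel function. Steepness gives $\xi(x,\theta)\in\Xi$.

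Choose $R$ such that the set

$$A:=\{y:\ |y|<\tfrac14\text{ and }|\theta|\le R\text{ for all }(\theta,t)\in F(y)\}$$

has positive outer measure. Put $W:=\{(x,\theta):|x|<\frac12,\ |\theta|<R+L+1\}$. The function $g$ is bounded on $W$, and $|\xi|\lesssim\langle\xi,e\rangle$ on $P^+$. The integral of the derivative of an increasing function is at most its increment. Applying this on lines parallel to $e$, we get $\int_W|\xi|<\infty$.

Choose open sets $O_i$ with $Z\cap W\subseteq O_i\subseteq W$ and $\int_{O_i}|\xi|\le2^{-i}$, and put $w:=1+\sum_i\mathbf 1_{O_i}$. Let $\mu$ be the image under $\xi$ of the measure $w\,dx\,d\theta$ on $W\setminus Z$. Then $\int|\xi|\,d\mu<\infty$, and $\mu$ is finite since $|\xi|\ge1$ on $\Xi$.

Fix $v\in\Sigma$. For $|y|<\frac14$ let $I_\varepsilon(y)$ be the integral of $w(y-sv,\theta)$ over those $(s,\theta)$ for which

$$0\le s\le\tfrac14,\qquad(y-sv,\theta)\in W\setminus Z,\qquad\xi(y-sv,\theta)\in\Xi(v,\varepsilon).$$

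By Fubini's theorem, $I_\varepsilon$ is measurable and

$$\int_{|y|<1/4}I_\varepsilon(y)\,dy\le\mu(\Xi(v,\varepsilon)).\tag{4}$$

*Step 2: equality along a segment.* For almost every $x$ we have $(x,\theta)\notin Z$ for almost all $\theta$. By Lemma 3.1 (i), all functions $g(\cdot,\theta)$ are continuous at such an $x$. Hence, for all $y\in A$ outside a null set, the following two properties hold:

- all $g(\cdot,\theta)$ are continuous at $x:=y-v/4$;
- $(y-sv,\theta)\notin Z$ for almost all $(s,\theta)\in[0,\frac14]\times\mathbb R^N$.

Fix such a $y$. Since $v\in\partial P$, there are $x_i\to x$ with $y-x_i\notin P$. Lemma 3.1 (iii) yields $\theta_i$ with $|\theta_i|\le R$ and $g(y,\theta_i)\le g(x_i,\theta_i)+|y-x_i|$. A cluster point $\theta_0$ satisfies

$$g(y,\theta_0)=g(x,\theta_0)+\tfrac14,\tag{5}$$

the inequality "$\ge$" being steepness.

For $0\le a<b\le\frac14$ put

$$D_{ab}(\theta):=g(y-av,\theta)-g(y-bv,\theta)-(b-a).$$

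These quantities are nonnegative and additive over adjacent intervals. So (5) gives $D_{ab}(\theta_0)=0$. For almost every $\theta$,

$$\int_a^b\big(\langle\xi(y-sv,\theta),v\rangle-1\big)\,ds\le D_{ab}(\theta),$$

and the integrand is nonnegative. Thus, for almost every $\theta$,

$$D_{ab}(\theta)\le\tfrac12\varepsilon(b-a)\ \Longrightarrow\ \xi(y-sv,\theta)\in\Xi(v,\varepsilon)\text{ on at least half of }[a,b].\tag{6}$$

As $D_{ab}$ is $2L$-Lipschitz, the premise of (6) holds for $|\theta-\theta_0|\le\varepsilon(b-a)/(4L)$. Taking $[a,b]=[0,\frac14]$ we obtain $I_\varepsilon(y)\gtrsim\varepsilon^N$, with a constant independent of $y$ and $v$. Now (i) follows from (4).

*Step 3: proof of* (ii). We claim that $\varepsilon^{-N}I_\varepsilon(y)\to\infty$ for each $y$ as in Step 2.

Suppose first that there are $a<b$ in $[0,\frac14]$ with $(y-av,\theta_0)\notin Z$ and $(y-bv,\theta_0)\notin Z$. Then $D_{ab}$ is differentiable at its minimizer $\theta_0$, so $D_{ab}(\theta)=o(|\theta-\theta_0|)$. For each $M$, the premise of (6) therefore holds on the ball $|\theta-\theta_0|\le M\varepsilon$ once $\varepsilon$ is small. The claim follows.

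Otherwise there are $a<b$ such that the compact set $\{(y-sv,\theta_0):a\le s\le b\}$ lies in $Z\cap W$. For each $M\in\mathbb N$ we have $w>M$ on its neighborhood $O_1\cap\dots\cap O_M$. Using (6) on the ball of radius $\varepsilon(b-a)/(4L)$, we obtain the claim again.

Fatou's lemma and (4), applied along an arbitrary sequence $\varepsilon\to0$, give (ii).

*Step 4: convex values.* We pass to the Moreau envelope

$$\tilde g(x,\theta):=\min_{\theta'}\big\{g(x,\theta')+\tfrac12|\theta-\theta'|^2\big\}.$$

It is steep in $x$. In $\theta$ it is $L$-Lipschitz and has a 1-Lipschitz gradient [12]. Define $Z$, $\xi$, $\mu$, $I_\varepsilon$ and $D_{ab}$ as before, but from $\tilde g$. Then (4) and (6) remain valid, and (5) still holds for $g$ for all $y\in A$ outside a null set.

Let $\zeta$ be a subgradient of $g(x,\cdot)$ at $\theta_0$. Since $g(y,\cdot)\ge g(x,\cdot)+\frac14$ with equality at $\theta_0$, it is also a subgradient of $g(y,\cdot)$ there. At $\bar\theta:=\theta_0+\zeta$, the minima defining $\tilde g(x,\bar\theta)$ and $\tilde g(y,\bar\theta)$ are therefore both attained at $\theta_0$. Hence $D_{0,1/4}(\bar\theta)=0$, and $|\bar\theta|\le R+L$.

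The function $D_{0,1/4}$ is nonnegative and has a 2-Lipschitz gradient, so $D_{0,1/4}(\theta)\le|\theta-\bar\theta|^2$. The premise of (6) thus holds on a ball of radius $\sqrt{\varepsilon/8}$. This proves (i′), which implies (i) and (ii). $\square$

### 5.3. Cone Orders II: A Sufficient Condition.

We now construct small generating families. The idea is to tilt a linear function by about $\delta$ on thin slabs while changing its values only by about $\delta^2$. The nested sawtooth functions used for this resemble the laminates of convex integration, compare [13].

Put $\delta_j:=2^{-j^2}$ for $j\ge0$, and choose a normal $\nu(v)$ at each $v\in\Sigma$.

**Theorem 5.4.** *Let $\kappa\ge0$, and let $\mathcal Q_0,\mathcal Q_1,\dots$ be finite partitions of $\Sigma$, each refining its predecessor. Suppose that, at each level $j$, every cell $Q\in\mathcal Q_j$ carries a point $v_Q\in Q$ and a number $\lambda_Q\ge1$ such that, with $\nu_Q:=\nu(v_Q)$,*

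(A1) *$|u-v_Q|^2\lesssim\lambda_Q\langle\nu_Q,u\rangle+\delta_j^2$ for $u\in\Sigma$;*

(A2) *$|u-v_Q|+\lambda_Q|\nu(u)-\nu_Q|\lesssim\delta_j$ for $u\in Q$;*

(A3) *$\lambda_Q\lesssim\lambda_{Q'}$ for $Q'\in\mathcal Q_{j+1}$ with $Q'\subseteq Q$;*

(A4) *$\sum_{Q\in\mathcal Q_j}\lambda_Q\lesssim\delta_j^{-2\kappa}$.*

*Then $\le_P$ is generated on $X$ by some $G\subseteq C(X)$ with $\dim G\le\kappa$.*

*Proof.* We identify a vector with the linear function it defines.

*Step 1: linear functions.* For $Q\in\mathcal Q_j$ let $E_Q(u)$ be the right-hand side of (A1), and let $M$ be the constant implicit there. Put

$$\xi_Q:=v_Q+M(\lambda_Q\nu_Q+\delta_j^2\xi^0),\qquad\eta_Q(u):=\langle\xi_Q,u\rangle-1.$$

Since $\langle v_Q,u\rangle=1-\frac12|u-v_Q|^2$ on $\Sigma$, we have

$$\tfrac12ME_Q\le\eta_Q\le M|\xi^0|E_Q\quad\text{on }\Sigma.$$

In particular, $\xi_Q\in\Xi$.

Let $v\in Q$ and $\nu=\nu(v)$. By (A2),

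$$\lambda_Q\langle\nu_Q,v\rangle+\lambda_Q\langle\nu,v_Q\rangle=\lambda_Q\langle\nu_Q-\nu,v-v_Q\rangle\lesssim\delta_j^2,$$

and both terms on the left are nonnegative. Hence there is a constant $C_1$ with

$$0\le\eta_Q(v)\le C_1\delta_j^2\qquad(v\in Q).\tag{7}$$

Moreover, for $u\in\Sigma$, conditions (A1) and (A2) yield

$$\lambda_Q\langle\nu,u\rangle=\lambda_Q\big(\langle\nu_Q,u\rangle+\langle\nu-\nu_Q,u-v_Q\rangle+\langle\nu,v_Q\rangle\big)\lesssim E_Q(u)+\delta_j|u-v_Q|\lesssim E_Q(u).$$

Apply this to $v=v_{Q'}$, where $Q'\in\mathcal Q_{j+1}$ and $Q'\subseteq Q$. Together with (A3) it gives an integer $B=B(Q,Q')$ such that

$$2\le B\le C_2\lambda_{Q'}/\lambda_Q,\qquad\eta_{Q'}\le B\eta_Q\ \text{ on }\Sigma,\tag{8}$$

with a constant $C_2$. The last inequality implies

$$\xi_Q-(\xi_{Q'}-\xi_Q)/B\in\Xi.\tag{9}$$

*Step 2: one sawtooth.* Put $h_j:=C_1\ell_0\delta_j^2$, so that $4h_{j+1}\le h_j$. Let $\mathcal R_j$ be the set of continuous functions $r:\mathbb R^n\to[-4h_j,0]$.

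Let $Q,Q',B$ be as above, and let $I\subseteq\mathbb Z$ be a residue class modulo $4B$. Put $t_i(x):=\langle\xi_{Q'}-\xi_Q,x\rangle-ih_j$ and

$$\Phi(r):=\max_{i\in I}\ \min\{t_i+r,\ -t_i/B\}\qquad(r\in\mathcal R_{j+1}).$$

The maximum is locally finite, and $\Phi$ is nonexpansive in the supremum norm. It has three further properties.

(a) *$\Phi(r)\in\mathcal R_j$.* Each minimum is at most $0$ because $r\le0$. At a given point, the index $i\in I$ with $0\le t_i<4Bh_j$ gives a minimum of at least $-4h_j$.

(b) *If $\xi_{Q'}+r$ is steep, so is $\xi_Q+\Phi(r)$.* Indeed, the latter arises from $\xi_{Q'}+r$ and the function (9) by adding constants and taking minima and a maximum.

(c) *If $i\in I$ and $-2h_j\le t_i(x)\le0$, then $(\xi_Q+\Phi(r))(x)=(\xi_{Q'}+r)(x)-ih_j$.* At $x$, the minimum with index $i$ equals $t_i+r\ge-3h_j$. Larger indices give smaller values. A smaller index $i'\in I$ has $t_{i'}\ge(4B-2)h_j$, so it gives at most $-(4-2/B)h_j\le-3h_j$. Hence $\Phi(r)(x)=t_i(x)+r(x)$.

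*Step 3: iteration.* Choose cells $Q_0\supseteq Q_1\supseteq\cdots$ with $Q_j\in\mathcal Q_j$, and residue classes $I_j$ modulo $4B(Q_j,Q_{j+1})$. Let $\Phi_j:\mathcal R_{j+1}\to\mathcal R_j$ be the corresponding maps. The sets

$$\xi_{Q_0}+\Phi_0\circ\dots\circ\Phi_{J-1}(\mathcal R_J)\tag{10}$$

decrease with $J$ and have diameter at most $4h_J$. So the functions $g_J:=\xi_{Q_0}+\Phi_0\circ\dots\circ\Phi_{J-1}(0)$ converge uniformly. The limit is continuous, and it is steep by (b). Let $G$ be the family of all such limits.

We check the assumption of Lemma 3.3. Given $x$, $v$ and $\ell\le\ell_0$, take the cells $Q_j$ containing $v$. By (7), the function $\xi_{Q_{j+1}}-\xi_{Q_j}$ varies by at most $h_j$ on the segment $[x,x+\ell v]$. Hence some integer $i$ satisfies $-2h_j\le t_i\le0$ on the whole segment. Let $I_j$ be its class. By (c), $g_J-\xi_{Q_J}$ is constant on the segment. Therefore

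$$g_J(x+\ell v)-g_J(x)=\ell\,(1+\eta_{Q_J}(v))\longrightarrow\ell.$$

Thus $G$ generates $\le_P$ on $X$.

*Step 4: counting.* A set (10) is determined by $Q_J$ and $I_0,\dots,I_{J-1}$. By (8) and (A4), the number of these sets is at most

$$\sum_{Q_J\in\mathcal Q_J}\ \prod_{j<J}4C_2\frac{\lambda_{Q_{j+1}}}{\lambda_{Q_j}}\le(4C_2)^J\sum_{Q\in\mathcal Q_J}\lambda_Q\lesssim(4C_2)^Jh_J^{-\kappa}.$$

Their closures cover $G$. Since $\log(1/h_J)=J^2\log4+O(1)$, we have $J/\log(1/h_J)\to0$ and $\log h_{J+1}/\log h_J\to1$. It follows that $\dim G\le\kappa$. $\square$

## 6. Cone Orders in Ekeland's Principle

### 6.1. The Cones Realized with Bounded Values.

**Theorem 6.1.** *The following are equivalent:*

(i) *for some $m$, $K$ and $k^0\in\operatorname{int}K$, the cone $P$ is realized by a map with bounded values;*

(ii) *for all large $m$ and all $K$ and $k^0\in\operatorname{int}K$, it is realized by a continuous map with compact convex values;*

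(iii) *$P$ is of power type $q$ for some $q$.*

*More precisely, a realization with bounded values in $\mathbb R^m$ implies power type $2m$, and power type $m+1$ if the values are also convex. Conversely, a cone of power type $q$ is realized by a continuous map with compact values if $2m>(n-1)(q-1)+1$, and with compact convex values if $m>(n-1)(q-1)$.*

*Proof.* It suffices to prove the quantitative assertions. Given a realization, put $\alpha:=N$, or $\alpha:=N/2$ in the convex case. By Theorem 5.3,

$$\varepsilon^\alpha\min\{|\xi|:\xi\in\Xi(v,\varepsilon)\}\lesssim\int|\xi|\,d\mu<\infty.$$

Lemma 2.5 gives power type $2\alpha+2$, as claimed.

Now let $P$ be of power type $q$. We first show that the pairs $(v,\nu(v))$ lie in a Lipschitz image of an $(n-2)$-dimensional sphere, using a device from [5]. After a rotation, $P$ is generated by $\{1\}\times D$ for a convex body $D\subseteq\mathbb R^{n-1}$. Let $z$ run through a sphere which encloses $D$ and does not meet it. Let $b$ be the point of $D$ nearest to $z$, and put $\omega:=z-b$. The normalizations of $(1,b)$ and $(\langle\omega,b\rangle,-\omega)$ are Lipschitz functions of $z$. They run through all points of $\Sigma$ together with all their normals.

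Partition $\mathbb R^{2n}$ into half-open dyadic cubes whose side is the largest power of 2 not exceeding $\delta_j^{q-1}$. Let $\mathcal Q_j$ be the partition of $\Sigma$ induced by $v\mapsto(v,\nu(v))$. It has $\lesssim\delta_j^{-(n-2)(q-1)}$ cells. Choose $v_Q\in Q$ arbitrarily and put $\lambda_Q:=\delta_j^{2-q}$.

Condition (A1) is trivial if $|u-v_Q|\le\delta_j$ and follows from (2) otherwise. Conditions (A2) and (A3) are immediate, and (A4) holds with $2\kappa=(n-1)(q-1)-1$. Theorems 5.4 and 5.2 complete the proof. $\square$

**Remark 6.2.** A cone with a proper face of dimension at least two has no power type. Hence $\mathbb R^n_+$, $n\ge3$, is not realized with bounded values in any dimension.

The standing assumption $k^0\in\operatorname{int}K$ cannot be dropped here. With $K=P\times\mathbb R_+$ and the boundary direction $k^0=(0,1)$, the single-valued map $x\mapsto(x,\langle\xi^0,x\rangle)$ induces $\le_P$ for every $P$.

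### 6.2. The Exact Dimension I: $\ell_q$-Cones.

Let

$$P_q:=\{(t,a_1,a_2)\in\mathbb R^3:\ t\ge(|a_1|^q+|a_2|^q)^{1/q}\}.$$

**Theorem 6.3.** (i) *For $2<q<\infty$, the cone $P_q$ is realized by a map with bounded values in $\mathbb R^m$ iff $m>q/2$.*

(ii) *For $3\le q<\infty$, it is realized by a map with bounded convex values in $\mathbb R^m$ iff $m>q-1$.*

*In both cases the map can be chosen continuous and compact-valued.*

*Proof.* Put $\gamma(s):=(1-|s|^q)^{1/q}$.

*Necessity.* Let $v:=(1,1,0)/\sqrt2$, $0<\varepsilon\le\frac1{16}$, $s:=4\sqrt\varepsilon$ and $\xi\in\Xi(v,\varepsilon)$. The vectors $(1,\gamma(s),\pm s)$ belong to $P_q$, and $0\le1-\gamma(s)\le s^q$. Testing $\xi$ on their midpoint gives

$$\sqrt{2+s^2}-s^q\le\langle\xi,(1,\gamma(s),0)\rangle\le\sqrt2(1+\varepsilon)+|\xi|s^q.$$

We have $\sqrt{2+s^2}-\sqrt2\ge s^2/4=4\varepsilon$ and $|\xi|\ge1$. Hence $|\xi|\ge\varepsilon s^{-q}=4^{-q}\varepsilon^{1-q/2}$ on the whole cap.

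Let $\alpha:=N$ in case (i) and $\alpha:=N/2$ in case (ii). Theorem 5.3 yields

$$\varepsilon^{\alpha+1-q/2}\lesssim\int_{|\xi|\ge4^{-q}\varepsilon^{1-q/2}}|\xi|\,d\mu\longrightarrow0\qquad(\varepsilon\to0).$$

Thus $\alpha>q/2-1$, which is the asserted inequality in each case.

*Sufficiency.* Let $\rho(v)$ be the distance from $v\in\Sigma$ to the set of the four points $(1,\pm1,0)/\sqrt2$ and $(1,0,\pm1)/\sqrt2$. We claim that, for $u,v\in\Sigma$ and $r:=|u-v|$,

$$\langle\nu(v),u\rangle\gtrsim(\rho(v)+r)^{q-2}r^2,\qquad|\nu(u)-\nu(v)|\lesssim(\rho(v)+r)^{q-2}r.\tag{11}$$

By compactness and strict convexity, only small $r$ needs attention. By symmetry we may then assume that $v$ and $u$ are the normalizations of $(1,\gamma(s),s)$ and $(1,\gamma(s'),s')$ with $|s|,|s'|\le s_0$, where $2^{-1/q}<s_0<1$ is fixed. Here $\rho(v)$ is comparable to $|s|$, and $r$ to $|s-s'|$.

The normal $\nu(v)$ is the normalization of $(1,-\gamma(s)^{q-1},-|s|^{q-1}\operatorname{sgn}s)$. The derivative of this vector is $O(|s|^{q-2})$, which gives the second estimate. Its scalar product with $(1,\gamma(s'),s')$ is

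$$\gamma(s)^{q-1}\big(\gamma(s)+\gamma'(s)(s'-s)-\gamma(s')\big).$$

Since $-\gamma''(s)=(q-1)|s|^{q-2}\gamma(s)^{1-2q}$, Taylor's formula bounds this from below by a constant times

$$(s'-s)^2\int_0^1(1-\tau)\,|s+\tau(s'-s)|^{q-2}\,d\tau\gtrsim(s'-s)^2\big(|s|+|s'-s|\big)^{q-2}.$$

The last step holds because the integral is continuous, homogeneous of degree $q-2$ and positive for $(s,s')\ne0$. This proves (11).

Let $\mathcal Q_j$ be the partition of $\Sigma$ induced by the dyadic cubes of side $\delta_j$. Choose $v_Q\in Q$ and put

$$\lambda_Q:=\Big(\frac3{\rho(v_Q)+\delta_j}\Big)^{q-2}\ge1.$$

Conditions (A1) and (A2) follow from (11), and (A3) holds because $\rho$ is 1-Lipschitz. The set $\{\rho\le2^i\delta_j\}$ lies in four arcs of length $\lesssim2^i\delta_j$, so it meets $\lesssim2^i$ cells. Therefore

$$\sum_{Q\in\mathcal Q_j}\lambda_Q\lesssim\sum_{i\ge0,\ 2^i\delta_j\le2}2^i(2^i\delta_j)^{2-q}\lesssim\delta_j^{-\max\{1,q-2\}}\log(4/\delta_j).$$

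So (A4) holds whenever $2\kappa>\max\{1,q-2\}$. If $m>q/2$, we can choose such a $\kappa$ with $\kappa<m-1$. If $q\ge3$ and $m>q-1$, we can choose it with $2\kappa<m-1$. Apply Theorems 5.4 and 5.2. $\square$

In particular, for every $m\ge2$ the cone $P_{2m}$ is realized with compact values in $\mathbb R^{m+1}$, but not with bounded values in $\mathbb R^m$. For $2<q<3$, the proof gives compact convex values in $\mathbb R^3$. We do not know whether the plane suffices in that range.

### 6.3. The Exact Dimension II: Cones of Power Type 2.

**Theorem 6.4.** (i) *If $m>n/2$, every cone of power type 2 in $\mathbb R^n$ is realized by a continuous map with compact values in $\mathbb R^m$. If $m\le n/2$, the cone $\hat P$ of Example 2.6 is not realized with bounded values.*

(ii) *If $m\ge n-1$, every cone of power type 2 in $\mathbb R^n$ is realized by a continuous map with compact convex values in $\mathbb R^m$. If $m<n-1$, the cone $\hat P$ is not realized with bounded convex values.*

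*Proof.* The first assertion of (i) is contained in Theorem 6.1.

*Existence in* (ii). By (2) there is $M$ such that $v+\tau\nu(v)\in\Xi(v,0)$ for all $v\in\Sigma$ and $\tau\ge M$. Since $\langle\nu(v),e\rangle>0$, the compact convex set

$$\Xi_\lambda:=\{\xi\in\Xi:\ \langle\xi,e\rangle=\lambda\}$$

meets every cap $\Xi(v,0)$ if $\lambda\ge M+1$. For large $\lambda$ it also has dimension $n-1$, because $\xi^0+P^+\subseteq\Xi$. Fix such a $\lambda$. By Lemma 3.3, $\Xi_\lambda$ generates $\le_P$. So does its relative boundary, whose convex hull is $\Xi_\lambda$.

This boundary is a finite union of graphs of convex functions, that is, of sets

$$\{A_i(\theta)+\beta_i(\theta)a_i:\ \theta\in\Theta_i\}.$$

Here $\Theta_i\subseteq\mathbb R^{n-2}\subseteq\mathbb R^N$ is a closed ball of $\mathbb R^{n-2}$, $A_i$ is affine, $|a_i|=1$, and $\beta_i$ is convex and Lipschitz near $\Theta_i$. By translation we make the $\Theta_i$ pairwise disjoint. On $\Theta:=\bigcup_i\Theta_i$ define

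$$g_\theta(x):=\langle A_i(\theta)+\beta_i(\theta)a_i,x\rangle,\qquad b(\theta):=\beta_i(\theta)+M'|\theta|^2\qquad(\theta\in\Theta_i).$$

Since $|x|\le1$, the function $\psi_x(\theta):=g_\theta(x)+\beta_i(\theta)$ is convex near each $\Theta_i$. Its values and subgradients on $\Theta_i$ are bounded uniformly in $x$. Let $\zeta_0$ be a subgradient at $\theta_0$ and put $\zeta:=\zeta_0+2M'\theta_0$. Then (3) reads

$$\psi_x(\theta)-\psi_x(\theta_0)-\langle\zeta_0,\theta-\theta_0\rangle+M'|\theta-\theta_0|^2\ge0.$$

This holds by convexity if $\theta$ and $\theta_0$ lie in the same ball. For different balls it holds once $M'$ is large. Proposition 3.2 (ii) applies.

*The cone $\hat P$.* For each unit vector $\omega\in\mathbb R^{n-1}$, the vector $v_\omega:=(1,\omega)/\sqrt2$ belongs to $\hat P$. It belongs to $\Sigma$ if $\omega_1\le0$. Hence every $\xi=(\tau,\xi')\in\Xi$ satisfies $\tau-|\xi'|\ge\sqrt2$. If moreover $\xi\in\Xi(v_\omega,\varepsilon)$, then

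$$|\xi'|+\langle\xi',\omega\rangle\le\sqrt2\,\varepsilon,\qquad|\xi'|\le\tau-\sqrt2\le|\xi'|+\sqrt2\,\varepsilon.\tag{12}$$

The point $(\sqrt2,0)$ is not in the closed set $\Xi$, because $(1,\sqrt2,0,\dots,0)\in\hat P$ has norm $\sqrt3$. So, for small $\varepsilon$, the second part of (12) keeps $|\xi'|$ above a positive constant. The first part then gives $\big|\omega+\xi'/|\xi'|\big|^2\lesssim\varepsilon$.

Consequently, a given $\xi$ lies in $\Xi(v_\omega,\varepsilon)$ only for a set of $\omega$ of surface measure $\lesssim\varepsilon^{(n-2)/2}$. Suppose that $\hat P$ is realized with bounded values, and let $\mu$ be the measure of Theorem 5.3. By Fubini's theorem, for small $\varepsilon$,

$$\int_{\omega_1\le0}\mu(\Xi(v_\omega,\varepsilon))\,d\omega\lesssim\varepsilon^{(n-2)/2}.$$

Theorem 5.3 (ii) and Fatou's lemma force $N>(n-2)/2$, that is, $m>n/2$. For convex values, (i′) forces $N\ge n-2$, that is, $m\ge n-1$. $\square$

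### 6.4. Single-valued Maps.

We close with the vector-valued principle, compare [8, Corollary 6.15]. Here the cone $K$ may be adapted to $P$.

**Theorem 6.5.** *The cone $P$ is realized by a single-valued map, for some $m$, $K$ and $k^0\in\operatorname{int}K$, iff it is of power type 2. In this case $m=n$ suffices. The cone $\hat P$ requires $m\ge n$.*

*Proof.* Let $P$ be of power type 2, and take $\Xi_\lambda$ from the preceding proof. The cone $K:=\{z\in\mathbb R^n:\ \forall\xi\in\Xi_\lambda:\ \langle\xi,z\rangle\ge0\}$ is closed, convex and pointed, and $k^0:=e/\lambda$ lies in its interior. We have $y-x-|y-x|k^0\in K$ iff $\langle\xi,y-x\rangle\ge|y-x|$ for all $\xi\in\Xi_\lambda$. So the identity map realizes $P$. Larger $m$ are reached by appending copies of the component $\langle\xi^0,\cdot\rangle$, with factors $\mathbb R_+$ in $K$ and entries $1$ in $k^0$.

Conversely, let $f:X\to\mathbb R^m$ realize $P$. The set $T:=\{w\in K^+:\langle w,k^0\rangle=1\}$ is compact and spans $\mathbb R^m$, and the functions $\langle w,f\rangle$, $w\in T$, generate $\le_P$. By Theorem 4.2, $f$ is differentiable at some $y\in\operatorname{int}X$. The compact set $S:=f'(y)^*T$ is contained in $\Xi$.

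If $u\notin P$, then for each small $s>0$ some $w\in T$ satisfies $\langle w,f(y+su)-f(y)\rangle<s|u|$. Letting $s\to0$ gives $\xi\in S$ with $\langle\xi,u\rangle\le|u|$. Letting $u\to v\in\Sigma$ shows that $S$ meets every cap $\Xi(v,0)$. By Lemma 2.5 with $\alpha=0$, the cone $P$ is of power type 2.

Finally, let $P=\hat P$. By (12), every element of $\Xi(v_\omega,0)$ has the form $(\sqrt2,0)+t(1,-\omega)$ with $t>0$. So the linear span of $S-(\sqrt2,0)$ contains $(1,-\omega)$ for all unit vectors $\omega$ with $\omega_1\le0$, and hence equals $\mathbb R^n$. Since $S$ has affine dimension at most $m-1$, this span has dimension at most $m$. Thus $m\ge n$. $\square$

For $q>2$, the cone $P_q$ is not of power type 2. Indeed, the first part of the proof of Theorem 6.3 shows that one of its caps $\Xi(v,0)$ is empty, whereas (2) with exponent 2 would make it nonempty. Hence, for $2<q<4$, the order of $P_q$ comes from compact subsets of the plane, but from no vector-valued function in any finite dimension with an interior perturbation direction.
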